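# A Kesten–Goldie type theorem for the log-generalized Weibull-tail model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-generalized Weibull-tail model rests on a regular variation assumption that cannot be checked beyond the data. We show that stochastic recursions produce this property even when their inputs have no regularity. Let $X$ be distributed as a random function of $N$ independent copies of itself. The function is assumed to be monotone, asymptotically homogeneous, amplifying and non-critical, with coefficients in a compact set and light enough noise. We prove that an unbounded solution with a finite moment of positive order has one of two behaviours. Either its tail is a power on the logarithmic scale or, under a non-arithmeticity condition, it is of Weibull type, with an index that depends only on the support of the coefficients. Every Weibull-type distribution arises in this way. In the second case, when homogeneity holds with a polynomial rate, we give a necessary and sufficient condition for $-\ln\mathbb P(X\ge x)\sim cx^\alpha$.

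**Keywords:** Extreme quantiles, Weibull-type tails, Stochastic fixed-point equations, Regular variation.

**AMS 2020 subject classification:** 60G70, 60H25, 62G32.

## 1 Introduction

Consider a random variable $X\ge0$ and its quantiles $Q(\beta):=\inf\{x\ge0;\ \mathbb P(X>x)\le\beta\}$. Estimating $Q(n^{-\tau})$, $\tau>1$, from $n$ observations requires an assumption that ties the unobserved tail to the data. De Valk [7] introduced the log-generalized Weibull-tail model for this purpose. Estimators were then developed by de Valk and Cai [8] and by Albert, Dutfoy, Gardes and Girard [1]. These works verify the assumption on explicit distributions. Why should it hold for a variable whose distribution is not explicit?

For power tails, Kesten [15] and Goldie [10] gave an answer. Under moment and non-arithmeticity conditions, the solution of $X\overset{d}{=}AX+B$ has a power tail, although no regular variation is required of $(A,B)$. See [14] for branching recursions. The aim of this paper is a theorem of the same kind for Weibull-type tails.

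The closest earlier results concern particular equations:

- For light-tailed solutions of $X\overset{d}{=}AX+B$, the asymptotics in [11, 16] rely on regularity conditions on the coefficients.
- For Galton–Watson martingale limits, Weibull tails with a periodic factor go back to Harris [12], see also [3].
- For $X\overset{d}{=}\sum T_iX_i$, Liu [17, 19] and Hu [13] identified the exponents of the two tails, and Liu obtained bounds of the corresponding order under further conditions on the weights.
- Weighted minima with deterministic weights lead to Weibull laws and their periodic variants [2].

To our knowledge, regular variation of the log-tail was not known for general bounded random weights, even in the linear case. We prove it for a class of nonlinear recursions.

The proof passes to limits of the rescaled log-tail and classifies them, as is done for Mercerian theorems [4, Chapter 5]. The limits solve a minimization equation. Fredman and Knuth [9] met an arithmetic dichotomy in related deterministic recurrences.

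### 1.1 Tail model

Write $S(x):=\mathbb P(X\ge x)$, $H:=-\ln S$ and $V(y):=\ln Q(e^{-y})$. The model of [7] with index $\theta\in\mathbb R$ requires a positive function $a$ such that
$$\lim_{y\to\infty}\frac{V(ty)-V(y)}{a(y)}=\int_1^tu^{\theta-1}du,\qquad t>0. \tag{1}$$
We call $X$ *of Weibull type with index* $\alpha>0$ if $H$ is regularly varying with index $\alpha$. Equivalently, $y\mapsto Q(e^{-y})$ is regularly varying with index $1/\alpha$.

The following facts are standard, see [6, Theorem B.2.2] and compare [1, Example 1].

- If $X$ is of Weibull type, then (1) holds with $\theta=0$.
- For $X\ge1$, (1) holds with $\theta>0$ if and only if $\ln X$ is of Weibull type with index $1/\theta$.
- For $X\ge1$, (1) holds with $\theta<0$ if and only if $X$ has a finite endpoint $x^*$, with no atom there, and $1/\ln(x^*/X)$ is of Weibull type with index $-1/\theta$.

### 1.2 Recursions and examples

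Fix $N\ge2$. We study the equation
$$X\overset{d}{=}\Phi(X_1,\dots,X_N), \tag{2}$$
where $X_1,\dots,X_N$ are independent copies of $X$ and $\Phi:[0,\infty)^N\to[0,\infty)$ is a jointly measurable random map.

Put $\|x\|:=\max_ix_i$ and $\|x\|_p:=(\sum x_i^p)^{1/p}$ for $p>0$. Let $\mathcal H$ be the set of continuous maps $\psi:[0,\infty)^N\to[0,\infty)$ that are nondecreasing in each coordinate and satisfy $\psi(tx)=t\psi(x)$ for $t\ge0$. It carries the topology of uniform convergence on $[0,1]^N$.

**(R1)** $\Phi$ is nondecreasing in each coordinate and, almost surely,
$$|\Phi(x)-\Psi(x)|\le r(\|x\|)+B\quad\text{for all }x.$$
Here $\Psi$ is a random element of $\mathcal H$ with compact support $\mathcal K$, the function $r(t)=o(t)$ is deterministic and nondecreasing, and $B\ge0$ is a random variable. The triple $(\Phi,\Psi,B)$ is independent of $(X_1,\dots,X_N)$.

With bounded random weights $T_i\ge0$, examples of $\Psi$ are $\sum T_ix_i$, $\min_i T_ix_i$ and $\max_i T_ix_i$. So are the maximal flow and the effective conductance of a two-terminal network whose $i$th edge has capacity, or conductance, $T_ix_i$. The weights may be dependent, discrete or singular.

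Define the *envelope* $\varphi:=\max_{\psi\in\mathcal K}\psi\in\mathcal H$ and $A^*:=\max_i\varphi(e_i)$, where $e_1,\dots,e_N$ is the canonical basis. Let $\mathbf 1:=(1,\dots,1)$.

**(R2)** $\varphi(\mathbf 1)>1$ and $A^*\ne1$.

The first condition says that the recursion can amplify its inputs. A single large input can be amplified when $A^*>1$, while at least two are needed when $A^*<1$. For $\psi\in\mathcal H$, put $\|\psi\|_p:=\max\{\psi(u);\ \|u\|_p=1\}$.

**Lemma 1** *If $A^*<1<\varphi(\mathbf 1)$, there is a unique $\alpha\in(0,\infty)$ such that*
$$\|\varphi\|_\alpha=1. \tag{3}$$
*The set $\mathcal U:=\{u;\ \|u\|_\alpha=\varphi(u)=1\}$ is a nonempty compact subset of $[0,1)^N$.*

Equation (3) takes the place of Kesten's equation $\mathbb EA^\kappa=1$. Let $G$ be the closed multiplicative subgroup of $(0,\infty)$ generated by the nonzero coordinates of the points of $\mathcal U$. The recursion is *non-arithmetic* if $G=(0,\infty)$. Otherwise $G=\lambda^{\mathbb Z}$ for some $\lambda>1$. Both $\alpha$ and $G$ depend only on $\mathcal K$.

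When $A^*>1$, set $\alpha:=0$. The last condition holds in particular if $B$ is bounded.

**(R3)** $\mathbb E\exp(B^b)<\infty$ for some $b>\alpha$.

### 1.3 Outline

Section 2 states the tail theorems and their consequence for quantile estimation. Section 3 applies them to cascades and discusses the assumptions. All proofs are in Section 4.

## 2 Main results

### 2.1 Tail behaviour: Regular variation

**Theorem 1** *Assume* **(R1)**–**(R3)**. *Let $X$ be an unbounded solution of (2) with $\mathbb EX^s<\infty$ for some $s>0$. Exactly one of the following holds.*

*(i) $H(x)\sim\kappa\ln x$ for some $\kappa\in(0,\infty)$. Then (1) holds with $\theta=1$.*

*(ii) All moments of $X$ are finite, $A^*<1$ and $\ln H(x)/\ln x\to\alpha$. For all $\lambda\in G$ and $c\in(0,1)$,*
$$c\,H(cx)\le\lambda^{-\alpha}H(\lambda x)\le c^{-1}H(x/c)\quad\text{for large }x. \tag{4}$$
*If the recursion is non-arithmetic, then $X$ is of Weibull type with index $\alpha$, and (1) holds with $\theta=0$.*

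Case (i) is a logarithmic form of the Kesten–Goldie phenomenon. The main content is case (ii), which has a converse.

**Theorem 2** *Every Weibull-type variable with index $\alpha$ solves a non-arithmetic recursion satisfying* **(R1)**–**(R3)** *and (3), with $N=2$ and $A^*=B=0$.*

Thus the Weibull-type laws are exactly the unbounded solutions, with all moments finite, of such recursions. By Paragraph 1.1, the same property of $\ln X$ characterizes model (1) with $\theta>0$. The same property of $1/\ln(x^*/X)$ characterizes it with $\theta<0$.

### 2.2 Tail behaviour: Exact order

The index ignores the probabilities carried by $\mathcal K$, but the factor $H(x)/x^\alpha$ does not. Let $M:=\|\Psi\|_\alpha$, whose essential supremum is $1$ by (3), and put
$$I:=\int_0^1\ln^+\ln\frac1{\mathbb P(M\ge1-\varepsilon)}\,d\varepsilon .$$

**Theorem 3** *In case (ii) of Theorem 1, assume also that $r(t)=O(t^{1-\eta})$ for some $\eta>0$.*

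*(i) If $I=\infty$, then $H(x)/x^\alpha\to\infty$.*

*(ii) If $I<\infty$, there is a nondecreasing function $g:(0,\infty)\to(0,\infty)$ with $g(\lambda s)=\lambda^\alpha g(s)$ for all $\lambda\in G$, such that $t^{-\alpha}H(ts)\to g(s)$ at all continuity points of $g$ as $t\to\infty$ in $G$.*

*In particular, for a non-arithmetic recursion, $H(x)\sim cx^\alpha$ with $0<c<\infty$ if and only if $I<\infty$.*

The condition $I<\infty$ is weak. If $\mathbb P(M\ge1-\varepsilon)=\exp(-\exp(\varepsilon^{-\nu}))$ for small $\varepsilon$, it holds exactly when $\nu<1$.

### 2.3 Quantile estimation

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of $X$. Put $k_n:=\lfloor\sqrt n\rfloor$, $k_n':=\lfloor ne^{-\sqrt{\ln n}}\rfloor$, $y_n:=\ln(n/k_n)$ and $y_n':=\ln(n/k_n')$. We use the usual Weibull-tail extrapolation, with widely spaced order statistics as in [7]:
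$$\hat Q_n(\beta):=X_{n-k_n,n}\Big(\frac{\ln(1/\beta)}{y_n}\Big)^{\hat\xi_n},\qquad\hat\xi_n:=\frac{\ln(X_{n-k_n,n}/X_{n-k_n',n})}{\ln(y_n/y_n')}.$$

**Corollary 1** *In case (ii) of Theorem 1, let the recursion be non-arithmetic and fix $\tau>1$. Then $\sup_\beta|\hat Q_n(\beta)/Q(\beta)-1|\to0$ in probability, where the supremum is taken over:*

*(i) $n^{-\tau}\le\beta\le1/n$;*

*(ii) $\exp(-\ln^\tau n)\le\beta\le1/n$, under the assumptions of Theorem 3(ii);*

*(iii) $0<\beta\le1/n$, under the same assumptions, if $\hat\xi_n$ is replaced by the value $1/\alpha$ given by (3).*

Parts (i) and (ii) use no knowledge of the recursion, and part (iii) uses only its envelope. The last range includes $\beta_n=e^{-cn}$, where the sufficient conditions of [1, Section 3.3] cannot be met when $\theta=0$.

## 3 Illustration on examples

**Cascades.** The total mass of a multiplicative cascade solves
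$$W\overset{d}{=}\sum_{i=1}^NT_iW_i, \tag{5}$$
where $T=(T_1,\dots,T_N)$ is independent of the independent copies $W_i$ of $W$.

**Corollary 2** *Theorem 1(ii) and Theorem 3 apply in the following two situations.*

*(a) Right tail. Suppose that $T\in[0,t^*]^N$ with $t^*<1$, and that $\sum T_i$ is non-degenerate with mean one. Let $X=W$ be the mean-one solution of (5). Define $p>1$ by $\operatorname{ess\,sup}\|T\|_p=1$. Then $\alpha=p/(p-1)$ and $M=\|T\|_p$.*

*(b) Left tail. Suppose that $T$ lies in a compact subset of $(0,\infty)^N$ and that $\mathbb P(\sum T_i<1)>0$. Let $X=1/W$, where $W>0$ solves (5). Define $p\in(0,1)$ by $\operatorname{ess\,inf}\|T\|_p=1$. Then $\alpha=p/(1-p)$ and $M=1/\|T\|_p$.*

*In both cases, the recursion is non-arithmetic if and only if the nonzero coordinates of the points $t\in\operatorname{supp}T$ with $\|t\|_p=1$ generate a dense subgroup of $(0,\infty)$.*

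The exponents are those of [13, 17, 19], which also cover weights excluded here. Corollary 2 adds regular variation, the existence of the limit and the exact criterion for its finiteness.

For independent weights in (a) with endpoints $t_i>0$, non-arithmeticity means that some ratio $\ln t_i/\ln t_j$ is irrational. Independent and identically distributed weights are therefore arithmetic, and the periodic form of Theorem 3 applies to them.

**The classical condition may fail.** Let $\xi$ be a Bernoulli variable with parameter $q\in(0,1)$, let $u_1,u_2\in(0,1)$, and take
$$\Phi(x)=\max\{1,\ \xi\min(x_1/u_1,x_2/u_2)\}.$$
Equation (2) reads $H=0$ on $[0,1]$ and $H(x)=\ln(1/q)+H(u_1x)+H(u_2x)$ for $x>1$. It has a unique solution, which is unbounded and has all moments finite.

Since $H$ takes values in $\ln(1/q)\mathbb N$, the ratio $\mathbb P(X>x)/\mathbb P(X\ge x)$ does not tend to one. Hence $X$ belongs to no maximum domain of attraction. Nevertheless (1) holds whenever $\ln u_1/\ln u_2$ is irrational.

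So (1) cannot be replaced in Theorem 1 by the classical extreme-value condition, nor by the differentiability condition (A1) of [1]. We make no claim about second-order conditions.

**Non-arithmeticity is needed.** In the same example, $u_1=u_2=1/2$ gives $H(x)=\ln(1/q)(2^{\lceil\log_2x\rceil}-1)$ for $x\ge1$. Then $V(3y/2)=V(y)$ for arbitrarily large $y$, and (1) fails.

**Condition (R2) cannot be dropped.** Let $0=x_0<x_1<\cdots$ tend to infinity with $x_{k+1}/x_k\to1$. Let $f$ be the piecewise linear map with $f(x_k)=x_{k+1}$. The equation $X\overset{d}{=}\xi f(X_1)$ has $A^*=\varphi(\mathbf 1)=1$, and it has a solution with $\mathbb P(X\ge x_k)=q^k$. The sequence can be chosen so that $\ln H(x)/\ln x$ has no limit.

## 4 Appendix: Proofs

### 4.1 Preliminary lemmas

In the lemmas below, **(R1)**–**(R3)** hold and $X$ is an unbounded solution of (2). Hence $H$ is finite and nondecreasing, $H(0)=0$ and $H(x)\to\infty$. The letter $C$ denotes constants that may change from line to line. Put
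$$A_i:=\Psi(e_i),\qquad K:=\{u\in[0,1]^N;\ \varphi(u)\ge1\}.$$
Fix $\eta\in(0,1)$ with $b(1-\eta)>\alpha$. For Theorem 3, take it small enough that also $r(t)=O(t^{1-\eta})$.

When $A^*<1$, fix $R>1$ with $RA^*<1$. There is $\delta_0\in(0,1)$ such that
$$u\in[0,R]^N,\ \varphi(u)\ge1-\delta_0\ \Longrightarrow\ \text{at least two coordinates of }u\text{ are}\ge\delta_0. \tag{6}$$
Indeed, compactness would otherwise give a point $te_i$ with $t\le R$ and $\varphi(te_i)\ge1$.

The first lemma turns (2) into inequalities.

**Lemma 2** *(i) If $\varphi(u)>1$, there is $C_u$ such that $H(x)\le\sum_iH(xu_i)+C_u$ for all $x\ge0$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ such that, for large $x$,*
$$S(x)\le\sum_i\mathbb E\,S\Big(\frac x{A_i+\varepsilon}\Big)+N^2S(\delta x)^2+\mathbb P(B>\delta x), \tag{7}$$
$$S(x)\ge(1-\varepsilon)\sum_i\mathbb E\Big[S\Big(\frac x{A_i-\varepsilon}\Big);\ A_i\ge2\varepsilon,\ B\le1/\varepsilon\Big]. \tag{8}$$

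The next two lemmas separate heavy tails from light tails.

**Lemma 3** *The limit $\kappa:=\lim_{x\to\infty} H(x)/\ln x$ exists in $[0,\infty]$.*

**Lemma 4** *Suppose $\kappa=\infty$. Then $A^*<1$, and:*

*(i) $H(x)=O(x^p)$ for all $p>\alpha$, and $\mathbb P(B>x^{1-\eta})=o(S(x))$;*

*(ii) $H(2x)=O(H(x))$;*

*(iii) $\liminf H(x)/H(\delta x)\ge2$ for some $\delta\in(0,1)$.*

For $A^*<1$, a *profile* is a nondecreasing left-continuous function $h$ on $[0,\infty)$, positive and finite on $(0,\infty)$, with $h(0)=h(0+)=0$, such that
$$h(s)=\min_{u\in K}\sum_ih(su_i),\qquad s>0. \tag{9}$$
For nondecreasing functions, $h_n\Rightarrow h$ means convergence at the continuity points of the left-continuous function $h$. It implies
$$h(s)\le\liminf h_n(s)\le\limsup h_n(s)\le h(s'),\qquad0<s<s'. \tag{10}$$

**Lemma 5** *If $\kappa=\infty$, every sequence $t_n\to\infty$ has a subsequence along which $H(t_n\cdot)/H(t_n)\Rightarrow h$ for some profile $h$.*

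The following classification is the key step.

**Lemma 6** *Every profile satisfies $h(\lambda s)=\lambda^\alpha h(s)$ for all $\lambda\in G$ and $s>0$.*

The last lemma is a quantitative form of (9), used only for Theorem 3. Let
$$\omega(y):=\min\{\varepsilon\ge0;\ \mathbb P(M\ge1-\varepsilon)\ge e^{-y}\}.$$
This function is nonincreasing and tends to $0$. Fubini's theorem gives $I=\int_1^\infty\omega(y)\,dy/y$. Hence $I<\infty$ if and only if $\omega$ is summable along increasing geometric sequences.

**Lemma 7** *Under the assumptions of Theorem 3, there are $\gamma>0$ and $\rho\in(0,1)$ such that the following holds for large $x$.*

*(a) There is $z=z(x)\in[1,x)^N$ with two coordinates $\ge\delta_0x$ and $\max_iH(z_i)\le\rho H(x)$, such that*
$$H(x)\ge(1-x^{-\gamma})\sum_iH(z_i),\qquad\varphi(z)\ge(1-x^{-\gamma})x,$$
$$\sum_iz_i^\alpha\ge(1-x^{-\gamma})\big(1+\alpha\,\omega(x^{2\alpha})\big)x^\alpha .$$

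*(b) There is $z\in[1,\rho x]^N$ such that*
$$H(x)\le(1+x^{-\gamma})\sum_iH(z_i),\qquad\sum_iz_i^\alpha\le\big(1+x^{-\gamma}+C\omega(x^{\alpha/2})\big)x^\alpha .$$

### 4.2 Proofs of main results

**Proof of Theorem 1** – The moment assumption gives $\kappa>0$ in Lemma 3. If $\kappa<\infty$, then $V(y)\sim y/\kappa$, which is case (i).

Suppose $\kappa=\infty$. Then all moments are finite, and $A^*<1$ by Lemma 4. If the first inequality in (4) failed along a sequence $t_n\to\infty$, Lemma 5 and (10) would give a profile with $\lambda^{-\alpha}h(\lambda)\le c\,h(1)$. This contradicts Lemma 6. The second inequality is the first one applied to $1/\lambda$ at the point $\lambda x/c$.

Take $\lambda\in G$ with $\lambda>1$, iterate $H(\lambda x/c)\ge c\lambda^\alpha H(x)$, and let $c\uparrow1$. This gives $\liminf\ln H(x)/\ln x\ge\alpha$. Lemma 4(i) gives the matching upper bound.

If $G=(0,\infty)$, every limit in Lemma 5 equals $h(1)s^\alpha$. It is continuous, so the convergence holds at every point and $h(1)=1$. Therefore $H(ts)/H(t)\to s^\alpha$. ∎

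**Proof of Theorem 2** – Let $q(y):=Q(e^{-y})$ and let $U_1,U_2$ be independent uniform variables on $(0,1)$. Put
$$E_i(x):=-\ln[\mathbb P(X>x)+U_i\,\mathbb P(X=x)].$$
Each $E_i$ is nondecreasing, and $E_1(X_1),E_2(X_2)$ are independent standard exponential variables. With $(p_1,p_2):=(1/3,2/3)$, the variable $\min_iE_i(X_i)/p_i$ is standard exponential too. So $X$ solves (2) with
$$\Phi(x):=\min_iq(E_i(x_i)/p_i).$$

The function $q$ is an asymptotic inverse of $H$, and $H(x)\le E_i(x)\le H(x+)$. Hence $q(E_i(x)/p_i)=p_i^{-1/\alpha}x+o(x)$, with an error that is uniform in $U_i$ and locally bounded. This gives **(R1)** with $B=0$ and $\Psi(x)=\min_ip_i^{-1/\alpha}x_i$.

Here $A^*=0$, $\varphi(\mathbf 1)>1$, (3) holds, and $\mathcal U=\{(p_1^{1/\alpha},p_2^{1/\alpha})\}$. The recursion is non-arithmetic because $\ln p_1/\ln p_2$ is irrational. ∎

**Proof of Theorem 3** – Write $\ell(x):=H(x)/x^\alpha$.

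*Step 1: A tree.* Fix a large $t_0$ and let $x>t\ge t_0$. Start from the label $x$. As long as some label $w$ exceeds $t$, replace it by the $N$ labels $z_i(w)$ of Lemma 7(a).

Along a branch, $H$ is multiplied by at most $\rho$ at each step, so the procedure stops. By Theorem 1, $w^{\alpha/2}\le H(w)\le w^{2\alpha}$ for $w\ge t_0$. The sum of $w^{-\gamma}$ over the replaced labels of a branch is thus at most $Ct^{-\gamma/4}$. The product of the factors $1-w^{-\gamma}$ along a branch is then at least $c_t:=1-Ct^{-\gamma/4}\ge1/2$.

Let $\mathcal L(t)$ be the list of final labels. Every profile $h$ satisfies $h(\varphi(z))\le\sum_ih(z_i)$. This follows from monotonicity if $\|z\|>\varphi(z)$, and from (9) otherwise. Induction from the leaves therefore gives
$$H(x)\ge c_t\sum_{w\in\mathcal L(t)}H(w),\qquad h(c_t\,sx)\le\sum_{w\in\mathcal L(t)}h(sw)\quad(s>0). \tag{11}$$

Each replacement adds $N-1$ labels and increases the number of labels $\ge\delta_0t$ by at least one. So a proportion at least $1/N$ of $\mathcal L(t)$ lies in $[\delta_0t,t]$. By (11) and Lemma 4(ii),
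$$\#\mathcal L(t)\le CH(x)/H(t). \tag{12}$$

*Step 2: The case $I=\infty$.* Put $\Sigma(t):=\sum_{w\in\mathcal L(t)}w^\alpha$. By Lemma 7(a), $\Sigma(t)\ge c_tx^\alpha$. The labels in $[\delta_0t,t]$ carry a proportion at least $\delta_0^\alpha/N$ of $\Sigma(t)$. They are all replaced when the threshold is lowered to $\delta_0t/2$.

With $t_j:=t_0(2/\delta_0)^j$, Lemma 7(a) thus yields
$$\Sigma(t_{j-1})\ge c_{t_{j-1}}\big(1+\alpha\delta_0^\alpha N^{-1}\omega(t_j^{2\alpha})\big)\Sigma(t_j)\qquad\text{for }j\ge1,\ t_j<x.$$
Now $\prod_jc_{t_j}>0$ and $\sum_j\omega(t_j^{2\alpha})=\infty$, so $\Sigma(t_0)/x^\alpha\to\infty$ as $x\to\infty$. By (12), $\Sigma(t_0)\le CH(x)$. This proves (i).

*Step 3: The case $I<\infty$.* Lemma 7(b) gives
$$\ell(x)\le\big(1+Cx^{-\gamma}+C\omega(x^{\alpha/2})\big)\max_i\ell(z_i),\qquad1\le z_i\le\rho x.$$
Iterating shows that $\ell$ is bounded on $[1,\infty)$.

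Let $t_n\to\infty$ in $G$. Along a subsequence, $\ell(t_n)\to c\ge0$ and $H(t_n\cdot)/H(t_n)\Rightarrow h$ for a profile $h$. Thus $t_n^{-\alpha}H(t_n\cdot)\Rightarrow g:=ch$.

Fix $\varepsilon\in(0,1)$. Use $h(0+)=0$ and apply (10) at finitely many points $(1-\varepsilon)^j$. For large $n$, this gives
$$H(t_ns)\ge H(t_n)\,[h((1-\varepsilon)s)-\varepsilon]\qquad\text{for all }s\in[0,1].$$
Insert this bound in (11) with $t=t_n$, and use (12) and Lemma 6. For large $n$ and all $x>t_n$,
$$(1+C\varepsilon)H(x)\ge(1-\varepsilon)\,\ell(t_n)\,h((1-\varepsilon)^2x), \tag{13}$$
where $C$ does not depend on $\varepsilon$.

By Lemma 6, $h(s)/s^\alpha$ is bounded away from $0$. Fixing $n$ in (13) shows that $\liminf\ell>0$, so $c>0$.

Let $\tilde g$ be the limit along another sequence $\tilde t_m\to\infty$ in $G$. Take $x=\tilde t_ms$ in (13) and divide by $\tilde t_m^\alpha$. Letting $m\to\infty$, then $n\to\infty$, then $\varepsilon\to0$, we obtain $\tilde g\ge g$. By symmetry $\tilde g=g$, which proves (ii). ∎

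**Proof of Corollary 1** – The function $q(y)=Q(e^{-y})$ is regularly varying with index $1/\alpha$. Write the sample as the image under $q$ of a standard exponential sample, whose intermediate order statistics satisfy $E_{n-k,n}=\ln(n/k)+o_{\mathbb P}(1)$. It follows that $X_{n-k_n,n}/q(y_n)$ and $X_{n-k_n',n}/q(y_n')$ tend to $1$ in probability.

Since $\ln q(y)\sim\alpha^{-1}\ln y$ and $\ln(y_n/y_n')\sim\frac12\ln\ln n$, we get $\hat\xi_n\to1/\alpha$ in probability. In (i), the ratio $\ln(1/\beta)/y_n$ stays in a compact subset of $(0,\infty)$, and the uniform convergence theorem gives the result.

In (ii) and (iii), Theorem 3 gives $q(y)\sim(y/c)^{1/\alpha}$. This proves (iii). It also gives $\hat\xi_n-1/\alpha=o_{\mathbb P}(1/\ln\ln n)$, which proves (ii). ∎

**Proof of Corollary 2** – Here $\Phi=\Psi$, with $\Psi(x)=\sum T_ix_i$ in (a) and $\Psi(x)=1/\sum(T_i/x_i)$ in (b), the latter being $0$ if some $x_i=0$. In both cases $A^*<1<\varphi(\mathbf 1)$. Hölder's inequality and its equality case give the stated $\alpha$ and $M$, and
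$$\mathcal U=\{(t_i^{|p-1|})_i;\ t\in\operatorname{supp}T,\ \|t\|_p=1\}.$$
A finite endpoint $x^*>0$ would satisfy $x^*\ge\varphi(\mathbf 1)x^*$, so $X$ is unbounded.

It remains to check that all moments are finite. In (a), $\mathbb EW^s<\infty$ for $s>1$ as soon as $\mathbb E(\sum T_i)^s<\infty$ and $\mathbb E\sum T_i^s<1$, see [18]. Both conditions hold for all $s>1$. In (b), $\Psi(x)\le C\min_ix_i$ with $C>1$, so $H(x)\ge2H(x/C)$ and $H$ grows at least like a power. ∎

### 4.3 Proofs of auxiliary results

**Proof of Lemma 1** – The equality $\|\varphi\|_p=1$ is equivalent to $\mu(p)=1$, where $\mu(p):=\min_{u\in K}\sum u_i^p$. The function $\mu$ is continuous. By (6),
$$2\delta_0^p\le\mu(p)\le N\varphi(\mathbf 1)^{-p},$$
so $\mu(\alpha)=1$ for some $\alpha$. For any such $\alpha$, the minimizers form the compact set $\mathcal U$. Each of them has two positive coordinates, so all its coordinates are smaller than $1$. Hence $\mu(p)<1$ for $p>\alpha$, which gives uniqueness. ∎

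**Proof of Lemma 2** – (i) For some $\varepsilon>0$, the event $\{\Psi(u)>1+\varepsilon,\ B\le1/\varepsilon\}$ has positive probability. On this event, $\Phi(xu)\ge x$ for all $x$ beyond a deterministic bound. Monotonicity and independence give $S(x)\ge e^{-C_u}\prod_iS(xu_i)$ for these $x$. Enlarging $C_u$ covers the remaining ones.

(ii) Suppose that $\Phi(X_1,\dots,X_N)\ge x$, that $B\le\delta x$, and that at most one $X_j$ is $\ge\delta x$. Let $X_i$ be the largest input. For $\delta\le1/4$ and large $x$, **(R1)** gives $X_i\ge cx$ with $c>0$ independent of $\delta$. So $B$ and the other inputs are at most $(\delta/c)X_i$. If $\delta$ is small, equicontinuity of $\mathcal K$ yields $x\le(A_i+\varepsilon)X_i$. This proves (7).

For large $x$, **(R1)** shows that each event
$$\{A_i\ge2\varepsilon,\ B\le1/\varepsilon,\ X_i\ge x/(A_i-\varepsilon)\}$$
implies $\Phi(X_1,\dots,X_N)\ge x$. Given $(\Phi,\Psi,B)$, these events are independent, and their probabilities tend to $0$ uniformly. Bonferroni's inequality gives (8). ∎

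**Proof of Lemma 3** – The function $m(s):=\sum_i\mathbb EA_i^s$ is analytic on $(0,\infty)$. It tends to $0$ or $\infty$ as $s\to\infty$, because $A^*\ne1$. So $\{s;\ m(s)\ne1\}$ is dense. It suffices to show that, for each such $s$,
$$\liminf H(x)/\ln x\ge s\quad\text{or}\quad\limsup H(x)/\ln x\le s.$$
Put $f(x):=x^sS(x)$.

Suppose $m(s)<1$, and let $F(x):=\sup_{[0,x]}f$. For small $\varepsilon$, (7) gives $F(x)\le\varrho F(Lx)+C$ with $\varrho<1$ and $L=1/\varepsilon$. If $f$ is bounded, the first alternative holds. Otherwise $F(Lx)>F(x)\ge1$ for large $x$. Then $f\ge1$ somewhere in $(x,Lx]$, so $S(x)\ge(Lx)^{-s}$. This is the second alternative.

Suppose $m(s)>1$. For small $\varepsilon$, (8) gives $f(x)\ge\varrho\inf_{[x/L,Lx]}f$ for $x\ge x_0$, with $\varrho,L>1$. Let now $F(x):=\inf_{[x_0/L,x]}f>0$. If $F$ is bounded away from $0$, the second alternative holds. Otherwise, for large $x$,
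$$1\ge F(x)=\inf_{[x_0,x]}f\ge\varrho F(Lx).$$
Then $f\le1$ somewhere in $(x,Lx]$, so $S(Lx)\le x^{-s}$. This is the first alternative. ∎

**Proof of Lemma 4** – If $\varphi(e_i)>\lambda>1$, Lemma 2(i) gives $H(x)\le H(x/\lambda)+C$, so that $\kappa<\infty$. Hence $A^*<1$.

(i) Let $p>\alpha$. Slightly enlarging a point of $\mathcal U$ gives $u$ with $\varphi(u)>1$ and $\sum u_i^p<1$. Lemma 2(i) and induction over the intervals $[1,\|u\|^{-j}]$ give $H(x)=O(x^p)$. The second claim follows from **(R3)** and $b(1-\eta)>\alpha$.

(ii) Apply Lemma 2(i) with $u=\mathbf 1/\lambda$, where $1<\lambda<\varphi(\mathbf 1)$.

(iii) Take $\varepsilon=1/R-A^*$ in (7), and absorb the last term by (i). For large $x$,
$$S(x)\le2NS(Rx)+2N^2S(\delta x)^2.$$
Define $p$ by $R^p=4N$ and put $\tilde S(x):=\sup_{z\ge x}(z/x)^pS(z)$. Since $\kappa=\infty$, this function is finite and tends to $0$. The last display gives $\tilde S(x)\le\tilde S(x)/2+2N^2\tilde S(\delta x)^2$.

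So $\tilde H:=-\ln(4N^2\tilde S)$ tends to infinity and satisfies $\tilde H(x)\ge2\tilde H(\delta x)$ for large $x$. Consequently $\tilde H$, and hence $H\ge\tilde H$, grows at least like a positive power. It follows that
$$\tilde H(x)\ge\inf_{z\ge x}\{H(z)-p\ln z\}-C\ge(1-o(1))H(x).$$
Therefore $\tilde H\sim H$, which proves (iii). ∎

**Proof of Lemma 5** – By Lemma 4(ii) and Helly's theorem, a subsequence converges to a function $h$ that is positive and finite on $(0,\infty)$. By Lemma 4(iii), $h(0+)=0$ and $h(\infty)=\infty$. Set $h(0)=0$. The function $h$ is lower semicontinuous, since it is nondecreasing and left-continuous.

*Upper bound in (9).* Let $u\in K$ and $0<s'<s''<s$. Lemma 2(i), applied to $(s''/s')u$, gives
$$H(t_ns')\le\sum_iH(t_ns''u_i)+C.$$
By (10), $h(s')\le\sum_ih(su_i)$. Now let $s'\uparrow s$.

*Lower bound in (9).* By Lemma 4, the events $\{\max_iX_i\ge x/\delta\}$ and $\{B>x^{1-\eta}\}$ have probability $o(S(x))$. Outside them, $\Phi(X_1,\dots,X_N)\ge x$ implies $\varphi(X_1/x,\dots,X_N/x)\ge1-o(1)$.

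Given $\varepsilon>0$, round the $X_i/x$ down to a fine fixed grid. We obtain a finite set $F_\varepsilon\subset\{u\in[0,1/\delta]^N;\ \varphi(u)\ge1-\varepsilon\}$ such that, for large $x$,
$$S(x)\le2\sum_{u\in F_\varepsilon}\prod_iS(xu_i).$$
So at each continuity point $s$, some $u\in F_\varepsilon$ satisfies $h(s)\ge\sum_ih(su_i)$.

Let $\varepsilon\to0$, and approach an arbitrary $s>0$ from the left by continuity points. Compactness and lower semicontinuity give $u$ with
$$\varphi(u)\ge1\quad\text{and}\quad h(s)\ge\sum_ih(su_i).$$

It remains to find such a $u$ in $K$. Apply the last statement at $\bar s:=\sup\{z;\ h(z)=h(s)\}<\infty$. We have $h(\bar s)=h(s)$, and $h(z)>h(\bar s)$ for $z>\bar s$. So the resulting $u$ has all coordinates at most $1$. Hence $u\in K$ and $h(s)\ge\sum_ih(\bar su_i)\ge\sum_ih(su_i)$. ∎

**Proof of Lemma 6** – *Step 1: Comparison.* Call $g$ a subsolution if $g(0)=0$ and $g(s)\le\sum_ig(su_i)$ for all $s>0$ and $u\in K$. Positive multiples of $s^\alpha$, and of $h(\lambda s)$ for any $\lambda>0$, are subsolutions. We claim that a subsolution with $g\le h$ on some interval $[0,\sigma]$, $\sigma>0$, satisfies $g\le h$ everywhere.

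Start from the label $s$. Repeatedly replace a label $w>\sigma$ by the labels $wu_i$, where $u$ attains the minimum in (9) at $w$. The sum of $h$ over the labels stays equal to $h(s)$, and the sum of $g$ does not decrease. By (6), each replacement increases the number of labels $\ge\delta_0\sigma$. This number is at most $h(s)/h(\delta_0\sigma)$, so the procedure stops. At the end, $g(s)\le\sum g(w)\le\sum h(w)=h(s)$.

*Step 2: Bounds.* Let $f(t):=e^{-\alpha t}h(e^t)$. Step 1, applied to multiples of $s^\alpha$, shows that $\liminf_{t\to-\infty}f(t)\le f(0)$. For $u\in\mathcal U$, (9) gives
$$\Delta_u(t):=\sum_{i:\,u_i>0}u_i^\alpha f(t+\ln u_i)-f(t)\ge0. \tag{14}$$
The weights $u_i^\alpha$ sum to one, and the shifts $\ln u_i$ lie in $[-D,0)$ for some $D=D(u)$. Iterating (14) and using the monotonicity of $h$, we get
$$f(t)\le\sup_{[t'-D,t']}f\le e^{\alpha D}f(t')\qquad\text{for all }t\ge t'.$$
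Hence $f$ is bounded on $\mathbb R$, and bounded away from $0$ on $(-\infty,0]$.

*Step 3: Limits at the origin.* By telescoping, the integral of $\Delta_u$ over any bounded interval is at most $2D\sup f$. So $\Delta_u$ is integrable on $\mathbb R$.

Let $s_n\to0$. Along a subsequence, $s_n^{-\alpha}h(s_n\cdot)\Rightarrow h_*$, and $h_*$ is positive and finite on $(0,\infty)$ by Step 2. Put $f_*(t):=e^{-\alpha t}h_*(e^t)$. Integrability of $\Delta_u$ and dominated convergence give, for every $u\in\mathcal U$,
$$f_*(t)=\sum_{i:\,u_i>0}u_i^\alpha f_*(t+\ln u_i)\quad\text{for almost every }t.$$

The Choquet–Deny theorem [5] states the following. If a bounded measurable function satisfies $f_*(t)=\int f_*(t+z)\,\nu(dz)$ almost everywhere, for a probability measure $\nu$, then it is almost everywhere invariant under translation by each point of $\operatorname{supp}\nu$.

Such periods form a closed group, and $f_*$ is left-continuous. Therefore $h_*(\lambda s)=\lambda^\alpha h_*(s)$ for all $\lambda\in G$ and $s>0$.

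*Step 4: Conclusion.* Fix $\lambda\in G$ and $c\in(0,1)$, and consider the subsolution $g(s):=c\lambda^{-\alpha}h(c\lambda s)$. If $g(s_n)>h(s_n)$ along a sequence $s_n\to0$, then Step 3 and (10) give
$$h_*(1)\le c\lambda^{-\alpha}h_*(\lambda)=c\,h_*(1),$$
which is impossible. So $g\le h$ near $0$, and therefore everywhere by Step 1. Letting $c\uparrow1$ gives $h(\lambda s)\le\lambda^\alpha h(s)$. The same bound for $1/\lambda$ gives equality. ∎

**Proof of Lemma 7** – By Theorem 1, $H(x)=x^{\alpha+o(1)}$.

(a) Let $x'$ be the first of the points $x,Rx,R^2x,\dots$ at which $S(Rx')\le S(x')/(2N)$. At each earlier step, $H$ increases by at most $\ln(2N)$. By Lemma 4(iii), the number of steps is bounded for large $x$. So $x'\le Cx$ and $H(x')\le H(x)+C$.

Write $\omega:=\omega(x^{2\alpha})$. The event $\{M>1-\omega\}$ has probability at most $\exp(-x^{2\alpha})=o(S(x'))$. Hence, with probability at least $S(x')/4$,
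$$\Phi(X_1,\dots,X_N)\ge x',\quad\max_iX_i<Rx',\quad B\le x'^{\,1-\eta},\quad M\le1-\omega .$$
On this event, round $\max(X_i,1)$ down to an integer power $z_i'$ of $1+1/x$. By **(R1)** and homogeneity, $\Psi(z')\ge x'(1-Cx^{-\eta})$. It follows that
$$\min\{\varphi(z'),\ (1-\omega)\|z'\|_\alpha\}\ge x'(1-Cx^{-\eta}). \tag{15}$$

The vector $z'$ takes at most $x^{2N}$ values, each with probability at most $S(1)^{-N}\prod_iS(z_i')$. So some deterministic $z'\in[1,Rx']^N$ satisfies (15) and
$$\sum_iH(z_i')\le H(x)+C\ln x.$$
Put $z_i:=\max(1,z_i'x/x')\le z_i'$. The three displayed inequalities of (a) follow for small $\gamma$, since $(1-\omega)^{-\alpha}\ge1+\alpha\omega$.

By (6), two coordinates of $z$ are $\ge\delta_0x$. By Lemma 4(ii), there is $\rho<1$ such that, for every $i$,
$$H(z_i)\le H(x)+C\ln x-H(\delta_0x)\le\rho H(x).$$
In particular $z_i<x$.

(b) Now write $\omega:=\omega(x^{\alpha/2})$. The event $\{M\ge1-\omega,\ B\le x^{1-\eta}\}$ has probability at least $\frac12\exp(-x^{\alpha/2})$. On this event, for a large constant $C$, **(R1)** gives a point $\zeta$ with
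$$\|\zeta\|_\alpha=\frac{x(1+Cx^{-\eta})}{1-\omega},\qquad\Psi(\zeta)\ge x,\qquad\Phi(\zeta)\ge x.$$
Round its coordinates up to positive integers. This multiplies $\sum\zeta_i^\alpha$ by at most $1+O(x^{-\min(\alpha,1)})$ and leaves $O(x^N)$ possible vectors.

So some deterministic $z\in[1,\infty)^N$ satisfies the second inequality of (b), together with $\varphi(z)\ge x$ and
$$\mathbb P(\Phi(z)\ge x)\ge\exp(-2x^{\alpha/2}).$$
By monotonicity, $H(x)\le\sum_iH(z_i)+2x^{\alpha/2}$. This gives the first inequality of (b) for small $\gamma$.

Finally, $\varphi(z/x)\ge1$ and $\|z/x\|_\alpha\le1+o(1)$, so every limit point of $z/x$ lies in $\mathcal U$. By Lemma 1, $\|z\|\le\rho x$ for large $x$, after increasing $\rho<1$ if necessary. ∎
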